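\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Exponential stabilization of space-time-varying linear parabolic PDEs by time-independent feedback kernels: generic solvability and a counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a $1$-D linear parabolic PDE with a known space-time-varying reaction coefficient and a Volterra term can be stabilized by a boundary feedback whose kernel does not depend on time. No Gevrey-like, separability or slow-variation condition is imposed. Let $m\geq1$ be an integer and let the Volterra kernel be $C^m$. Suppose first that the time dependence is generated by a smooth flow on a compact manifold, which may be periodic, quasi-periodic or chaotic. We prove that for almost every $C^m$ coefficient, in the sense of prevalence, any decay rate is achieved by a smooth time-independent kernel, in the $L^p$-norm and the $W^{1,p}$-norm for all $p\in[1,+\infty]$. For arbitrary time dependence, the same holds for a Baire-generic coefficient with bounded and uniformly continuous derivatives up to order $m$. Without the Volterra term, the kernel can be supported in any prescribed subinterval, and the $L^2$ results extend to every space dimension, with finitely many actuators and sensors in prescribed open sets. Finally, we show that exceptional coefficients exist in $1$-D. We construct two smooth coefficients, one generated by a flow and one analytic in time, for which no time-independent feedback given by a finite measure yields stability uniformly in the initial time.
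\end{abstract}

\section{Introduction}

Backstepping stabilizes an autonomous $1$-D parabolic PDE by feeding back an integral of the state against a fixed kernel; see \cite{KS08}. When the reaction coefficient $c(x,t)$ varies in time, the backstepping kernel varies too, and its construction uses analyticity or a Gevrey-like condition in $t$; see \cite{Col77,MK09,SK05} and, recently, \cite{BZZZ26}. Event-triggered gain scheduling replaces this condition by slow variation \cite{KEK}. Designs based on optimal control need little regularity in time, but their gains are again time-varying \cite{BRS11,WX}. The oblique projection feedbacks of \cite{KR19,AHR26} are time-independent, but they use interior actuators spread over the domain.

Chen, Zheng and Zhu \cite{CZZ22} showed that, for
\begin{align}\label{sep}
c(x,t)=c_1(x)+c_2(t),
\end{align}
a time-independent kernel suffices and no Gevrey-like condition is needed. They later allowed a third term whose spatial oscillation vanishes as $t\to+\infty$; see \cite{CZZ23}. In the conclusion of \cite{CZZ22} they raised the problem of obtaining time-independent kernels, and estimates in different norms, for coefficients of a general form.

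It is worth noting that the transformation used in \cite{CZZ22} is tied to \eqref{sep}. If a Volterra transformation with kernel $k(x,y)$ maps the plant onto a reaction-diffusion equation, the kernel equations force $(c(x,t)-c(y,t))k(x,y)$ to be independent of $t$. We therefore keep the requirement that matters for implementation, namely that the kernel of the \emph{feedback law} be independent of time, and we do not ask for a transformation.

Such a feedback has neither a clock nor a memory. Nevertheless, it can imitate a time-varying one. To see why, suppose that $c$ contains a small term $\epsilon\gamma(x,t)\cos Nx$ with $N$ large. Formally, the state $w$ then carries a ripple $\epsilon N^{-2}\gamma w\cos Nx$. Integrating $w$ against the fixed weight $2\epsilon^{-1}N^2\cos Nx$, cut off near the boundary, returns approximately $\int\gamma(x,t)w(x,t)\dd x$. The plant itself multiplies the state by a time-varying gain. We show that the fine spatial structure of a typical coefficient contains \emph{every} gain in this way.

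The main contribution of this paper is two-fold:
\begin{enumerate}
\item[$\bullet$] time-independent kernels achieve every decay rate for almost every $C^m$ coefficient driven by a smooth flow on a compact manifold, and for Baire-generic coefficients with arbitrary time dependence (Theorem~\ref{main}; see Theorem~\ref{multi} for higher dimensions);
\item[$\bullet$] they do not achieve uniform stability for every coefficient, even if the coefficient is smooth and is analytic in time (Theorem~\ref{neg}).
\end{enumerate}

Our way of reading a gain from the state resembles a quadratic covariation. A related principle is the uniqueness of the derivative of a path controlled by a truly rough signal \cite{FS13,HP13}. Regarding the negative result, Karafyllis and Krstic \cite{KK} proved that a boundary feedback cannot make the gain from a distributed disturbance arbitrarily small, and obstructions to robust static feedback in finite dimensions are given in \cite{SHW26}. Theorem~\ref{neg} concerns instead a known, undisturbed linear plant with a local coefficient.

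The paper is organized as follows. Section~\ref{S2} states the problem and the results and outlines the proofs. Section~\ref{S3} constructs a stable target system with a time-varying gain. Section~\ref{S4} constructs the kernels, and Section~\ref{S5} proves the positive results. Section~\ref{S6} contains the counterexample, and Section~\ref{S7} concludes.

\paragraph*{Notation.} We write $\|\cdot\|_p$ for the norm of $L^p(0,1)$, $\|v\|_{1,p}:=\|v\|_p+\|v'\|_p$, and $\ip{\cdot}{\cdot}$ for the inner product of $L^2$. Functions on subintervals are extended by zero, and $\|\cdot\|_*$ is the norm of $H^{-1/4}(\R)$. For functions of $(x,t)$, let
\[
w[t]:=w(\cdot,t),\qquad c^s:=c(\cdot,s+\cdot),\qquad \M_t(w):=\sup_{t-1\leq s\leq t}\|w[s]\|_2 .
\]
The Banach space $X^m$ consists of the functions on $[0,1]\times\R_{\geq0}$ whose derivatives up to order $m$ are bounded and uniformly continuous. A Borel subset $\mathcal O$ of a Banach space is \emph{prevalent} \cite{HSY92} if there is a random element $h$ with compactly supported law such that, for every $a_0$ in the space, $a_0+h\in\mathcal O$ almost surely. The constant $C$ may change from line to line.

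\section{Problem Setting, Main Results and Technical Line}\label{S2}

\subsection{Problem Setting and Main Results}

Fix an integer $m\geq1$ and $f\in C^m([0,1]^2)$, and let $(Fv)(x):=\int_0^xf(x,y)v(y)\dd y$. As in \cite{CZZ22}, where $m=1$, we consider
\begin{subequations}\label{sys}
\begin{align}
&w_t=w_{xx}+c(x,t)w+Fw,\quad x\in(0,1),\ t>t_0,\label{pde}\\
&w_x(0,t)=0,\qquad w_x(1,t)=U(t),\qquad w[t_0]=w_0,
\end{align}
\end{subequations}
with $t_0\geq0$. We look for a feedback law
\begin{align}\label{law}
U(t)=\int_\omega k(y)w(y,t)\dd y,\qquad k\in C_c^\infty(\omega).
\end{align}
Throughout, $\omega=(0,1)$ if $f\not\equiv0$, while $\omega$ is an \emph{arbitrary} nonempty open subinterval of $(0,1)$ if $f\equiv0$. A feedback \emph{stabilizes $c$ at rate $\lambda$} if there is $K$ such that
\begin{align}\label{rate}
\|w[t]\|_2\leq Ke^{-\lambda(t-t_0)}\|w_0\|_2,\quad\forall t\geq t_0\geq0,\ \forall w_0\in L^2(0,1).
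\end{align}

Let $\Theta$ be a compact smooth manifold without boundary, and let $(\sigma_t)_{t\in\R}$ be the flow of a smooth vector field on $\Theta$. A function $a\in C^m([0,1]\times\Theta)$ generates the coefficients
\[
c_\theta(x,t):=a(x,\sigma_t\theta),\qquad\theta\in\Theta .
\]
Rotations of a circle or a torus give periodic or quasi-periodic coefficients. The zero vector field gives a family of autonomous plants.

\begin{theorem}\label{main}
The following statements hold true:
\begin{enumerate}[(i)]
\item for every $a$ in a prevalent subset of $C^m([0,1]\times\Theta)$ and every $\lambda>0$, there is one kernel $k\in C_c^\infty(\omega)$ such that \eqref{law} stabilizes all $c_\theta$, $\theta\in\Theta$, at rate $\lambda$, with $K$ independent of $\theta$;
\item for every $\lambda>0$, the coefficients $c\in X^m$ that are stabilized at rate $\lambda$ by some law \eqref{law} contain an open dense subset of $X^m$; hence all rates are achievable on a residual subset;
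\item if \eqref{law} stabilizes $c\in X^m$ at rate $\lambda$, then there is $C$ such that, for all $p\in[1,+\infty]$ and $t\geq t_0\geq0$,
\[
\|w[t]\|_p\leq Ce^{-\lambda(t-t_0)}\|w_0\|_p,\qquad \|w[t]\|_{1,p}\leq Ce^{-\lambda(t-t_0)}\|w_0\|_{1,p},
\]
for $w_0\in L^p(0,1)$ and $w_0\in W^{1,p}(0,1)$, respectively. By linearity, solutions depend continuously on the initial data in these norms.
\end{enumerate}
\end{theorem}

The exceptional sets in (i) and (ii) cannot be removed in general. Consider the wider class of laws
\begin{align}\label{meas}
U(t)=\int_{[0,1]}w(y,t)\dd\nu(y),\qquad \nu\text{ a finite signed measure},
\end{align}
which contains \eqref{law} and the feedback laws of \cite{CZZ22,CZZ23}.

\begin{theorem}\label{neg}
Let $f\equiv0$. The following statements hold true:
\begin{enumerate}[(i)]
\item there are an integer $J$ and $a\in C^\infty([0,1]\times\mathbb T^J)$ such that every law \eqref{meas} leaves an eigenvalue with positive real part in at least one of the autonomous plants $c=a(\cdot,\theta)$, $\theta\in\mathbb T^J$;
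\item there is a single coefficient $c$, generated by a $C^\infty$ function and a smooth flow on $\mathbb T^{J+1}$, for which no law \eqref{meas} achieves \eqref{rate}, even with $\lambda=0$;
\item the conclusion of (ii) also holds for some $c\in\bigcap_mX^m$ with $\sup|\partial_t^ic|\leq C\,i!$ for all $i\geq0$.
\end{enumerate}
\end{theorem}

The positive result is not specific to one dimension. Let $\Omega\subset\R^d$ be a bounded connected open set with smooth boundary, and let $\omega,\omega_0\subset\Omega$ be arbitrary nonempty open sets. Consider the static output feedback system
\begin{align}\label{sysd}
w_t=\Delta w+c(x,t)w+\sum_{n=1}^{n_0}\ip{k_n}{w[t]}u_n\ \text{ in }\Omega,\qquad w=0\ \text{ on }\partial\Omega .
\end{align}

\begin{theorem}\label{multi}
Assertions (i) and (ii) of Theorem~\ref{main} hold for \eqref{sysd}, with $\overline\Omega$ in place of $[0,1]$ and with $k$ replaced by finitely many $k_n\in C_c^\infty(\omega)$ and $u_n\in L^2(\omega_0)$.
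\end{theorem}

\begin{remark}
The kernel in Theorem~\ref{main}(i) depends on $a$, $f$, $\lambda$ and the flow, but the controller never needs the phase $\theta$. The kernels constructed below are large and oscillate rapidly. We claim no explicit bound on their size, on $K$, or on the robustness margin. The theorem also does not decide whether a particular given coefficient is exceptional.
\end{remark}

\subsection{Technical Line}

The proof of Theorem~\ref{main} has three steps.

\textbf{Step 1:} construct a target system, namely \eqref{sys} under a time-varying law $U=\ip{\gamma(t)}{w[t]}$, with $\gamma(t)$ depending continuously on the shifted coefficient $c^t$.

\textbf{Step 2:} find a fixed kernel $k$ such that $|\ip{k-\gamma(t)}{w[t]}|\leq\eta\M_t(w)$ for every solution of \eqref{sys}, whatever the input. The function $k$ is far from $\gamma(t)$. The two functionals are close only on solutions.

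\textbf{Step 3:} absorb the error by a small-gain argument, and pass from $L^2$ to the other norms by parabolic smoothing.

Theorem~\ref{neg} is proved separately. If a feedback stabilizes enough autonomous plants, then the logarithm of the modulus of the characteristic function is harmonic and, for suitable plants, almost independent of the imaginary part of the square root of the spectral variable. It is then almost affine, and this limits how far the spectrum can be moved.

\section{Well-posedness and Stability of the Target System}\label{S3}

Let $c$ be bounded, and add a source $G$ to the right-hand side of \eqref{pde}. A solution is a function in $C([t_0,T];L^2)\cap L^2(t_0,T;H^1)$ such that
\begin{align}\label{weak}
\frac{\mathrm d}{\mathrm dt}\ip wv+\ip{w_x}{v'}=\ip{cw+Fw+G}v+Uv(1),\quad\forall v\in H^1(0,1).
\end{align}
Let $U=\ip{\gamma(t)}{w[t]}+e(t)$ with $\gamma$ bounded in $L^2$, or let $U=\int w\dd\nu+e(t)$. Since $\|v\|_\infty^2\leq\epsilon\|v'\|_2^2+C_\epsilon\|v\|_2^2$, Lions' theorem gives a unique solution, and
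\begin{align}\label{energy}
\|w[t]\|_2^2\leq e^{C(t-t_0)}\Big(\|w_0\|_2^2+\int_{t_0}^t\big(\|G[s]\|_2^2+e(s)^2\big)\dd s\Big).
\end{align}

\begin{lemma}\label{pert}
Suppose that $U=\ip{\gamma(t)}{w[t]}$ stabilizes $c$ at rate $\lambda+1$ with constant $K$, where $\lambda>0$. There are $\eta,C>0$, depending only on $K,\lambda$ and bounds for $c,f,\gamma$, with the following property. If a solution with source $G$ and input $U=\ip{\gamma(t)}{w[t]}+e(t)$ satisfies
\[
|e(t)|+\|G[t]\|_2\leq\eta\M_t(w),\quad\forall t\geq t_0+1,
\]
then $\|w[t]\|_2\leq Ce^{-\lambda(t-t_0)}\M_{t_0+1}(w)$ for all $t\geq t_0$.
\end{lemma}

\begin{proof}
Let $Y:=\max_{t_0\leq s\leq T}e^{\lambda(s-t_0)}\|w[s]\|_2$. For $t\in[t_0+1,T]$, cut $[t_0+1,t]$ at the points $t-1,t-2,\dots$. On the piece ending at $t-j$ we have $|e|+\|G\|_2\leq\eta Ye^{-\lambda(t-j-2-t_0)}$. Superposition and \eqref{energy} give
\[
e^{\lambda(t-t_0)}\|w[t]\|_2\leq Ke^{\lambda}\|w[t_0+1]\|_2+CKe^{2\lambda}\eta Y\sum_{j\geq0}e^{-j}.
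\]
Thus $Y\leq C\M_{t_0+1}(w)+Y/2$ for small $\eta$, and $T$ is arbitrary.
\end{proof}

Let $\mathcal C_M$ be the set of continuous $c:[0,1]\times\R_{\geq0}\to[-M,M]$, with the metrizable topology of locally uniform convergence. Stabilization by a time-varying gain is a classical idea; cf.\ \cite{BRS11}. We need the gain to depend continuously on $c$, and we obtain this by the variational method of \cite{FI96}.

\begin{proposition}\label{target}
For all $M,\lambda>0$ there is a bounded continuous map $\Gamma:\mathcal C_M\to L^2(0,1)$ such that $U=\ip{\Gamma(c^t)}{w[t]}$ stabilizes every $c\in\mathcal C_M$ at rate $\lambda$, with $K$ independent of $c$.
\end{proposition}

\begin{proof}
Replacing $c$ by $c+\lambda$ and $w$ by $e^{\lambda t}w$, we need only prove \eqref{rate} with rate $0$. Let $Z$ be the Hilbert space of $z\in H^1(\R_{>0};L^2)\cap L^2(\R_{>0};H^2)$ with $z_x(0,t)=z_x(1,t)=0$. It embeds into the bounded continuous functions with values in $H^1$. Put
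\[
L_cz:=-(z_t+z_{xx}+cz+F^*z),\qquad B_c(z,\zeta):=\int_0^\infty\big(\ip{L_cz}{L_c\zeta}+z(1,t)\zeta(1,t)\big)\dd t .
\]
Applying Lemma~\ref{obs} of the Appendix on $(s,s+1)$ and integrating in $s$, we get $\iint z^2\leq CB_c(z,z)$. Moreover,
\[
\iint(z_t+z_{xx})^2=\iint(z_t^2+z_{xx}^2)+\|z_x[0]\|_2^2 .
\]
Hence $B_c$ is bounded and coercive on $Z$, uniformly in $c$. Define $\zeta_c\in Z$ by $B_c(\zeta_c,\zeta)=\zeta(1,0)$ for all $\zeta\in Z$, and set $\Gamma(c):=-\zeta_c[0]$. This map is bounded. If $c_n\to c$ in $\mathcal C_M$, then
\[
B_{c_n}(\zeta_{c_n}-\zeta_c,\zeta)=\iint(c_n-c)\big(\zeta L_c\zeta_c+\zeta_cL_{c_n}\zeta\big).
\]
By dominated convergence, $(c_n-c)L_c\zeta_c$ and $(c_n-c)\zeta_c$ tend to $0$ in $L^2$. So $\zeta_{c_n}\to\zeta_c$ in $Z$, and $\Gamma$ is continuous.

By a time shift we may take $t_0=0$. Given $w_0$, define $z\in Z$ by
\begin{align}\label{LM}
B_c(z,\zeta)=\ip{w_0}{\zeta[0]},\quad\forall\zeta\in Z .
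\end{align}
Taking $\zeta=\zeta_c$ gives $-z(1,0)=\ip{\Gamma(c)}{w_0}$. Let $w$ solve \eqref{sys} with $U(t):=-z(1,t)$. For $s\geq0$ and $\zeta\in Z$ vanishing for large $t$, \eqref{weak} yields
\begin{align}\label{dual}
\ip{w[s]}{\zeta[s]}=\int_s^\infty\big(\ip w{L_c\zeta}+z(1,t)\zeta(1,t)\big)\dd t .
\end{align}
For such $\zeta$, $L_c\zeta$ ranges over all $L^2$ functions with bounded support. Comparing \eqref{dual} at $s=0$ with \eqref{LM} therefore gives $w=L_cz$. Then \eqref{dual} extends to all $\zeta\in Z$. It says that $z^s$ solves \eqref{LM} with coefficient $c^s$ and datum $w[s]$. Hence $U(s)=\ip{\Gamma(c^s)}{w[s]}$, and $w$ is the closed-loop solution. Finally, $\iint w^2\leq B_c(z,z)\leq C\|w_0\|_2^2$, while \eqref{energy} gives $\|w[t]\|_2^2\leq C\int_{t-1}^t\|w[s]\|_2^2\dd s$ for $t\geq1$ and $\|w[t]\|_2\leq C\|w_0\|_2$ for $t\leq1$.
\end{proof}

We next move the gain into $\omega$. We use space-like unique continuation \cite{AV04,Fer03}, see also \cite{EFV06}: \emph{if $\Omega\subset\R^d$ is open and connected, $w\in H^{2,1}_{\rm loc}(\Omega\times(0,1])$ satisfies $|w_t-\Delta w|\leq M|w|$, and $w[1]$ vanishes on a nonempty open set, then $w[1]=0$.}

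\begin{lemma}\label{local}
Let $\mathcal K\subset\mathcal C_M$ be compact and $\eta>0$. There are $\delta>0$ and a continuous map $\widetilde\Gamma:\mathcal K\to L^2(\omega)$ such that
\[
|\ip{\Gamma(c^1)-\widetilde\Gamma(c)}{w[1]}|\leq\eta\M_1(w)
\]
whenever $c\in\mathcal K$ and $w$ solves \eqref{sys} for $t\in[0,1]$, with any input and with a coefficient that differs from $c$ by at most $\delta$ on $[0,1]^2$.
\end{lemma}

\begin{proof}
If $\omega=(0,1)$, take $\widetilde\Gamma(c):=\Gamma(c^1)$. Otherwise $f\equiv0$. Fix $c\in\mathcal K$ and let $\gamma:=\Gamma(c^1)$. Consider the weakly continuous $w:[0,1]\to L^2$ with $\M_1(w)\leq1$ that solve \eqref{pde} in distributions, with a coefficient within $\delta$ of $c$. Let $S_\delta$ be the set of their final values $w[1]$. The functions $\ip{w[t]}\psi$, $\psi\in C_c^\infty(0,1)$, are uniformly Lipschitz in $t$. So by the Arzel\`a--Ascoli theorem, any sequence $v_n\in S_{\delta_n}$ with $\delta_n\to0$ has a subsequence converging weakly to a point of $S_0$.

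In particular $S_0$ is weakly compact, and it is convex and symmetric. By interior regularity and unique continuation, the closed convex set $\{(v|_\omega,\ip\gamma v):v\in S_0\}$ does not contain $(0,\eta/2)$. The Hahn--Banach theorem gives $\gamma_0\in L^2(\omega)$ and $s\in\R$ with $\ip{\gamma_0+s\gamma}v<s\eta/2$ on $S_0$. Taking $v=0$ shows that $s>0$. Thus $\tilde\gamma:=-\gamma_0/s$ satisfies $|\ip{\gamma-\tilde\gamma}v|<\eta/2$ on $S_0$, and hence on $S_\delta$ for small $\delta$.

As $\Gamma$ is continuous, the constant $\tilde\gamma$ satisfies the required inequality on a neighborhood of $c$ in $\mathcal K$, with $\delta/2$ in place of $\delta$. A finite partition of unity on $\mathcal K$ gives $\widetilde\Gamma$.
\end{proof}

\section{Construction of Kernel Functions}\label{S4}

For $g\in C_c^\infty(0,1)$, let $k_g:=(-1)^{m+1}g^{(m+2)}$. Let $F_m$ be the Volterra operator with kernel $\partial_x^mf$.

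\begin{lemma}\label{read}
Let $I\subset(0,1)$ be a compact interval and $\|c\|_{X^m}\leq M$. Let $g\in C^\infty$ and $\gamma\in L^2$ be supported in $I$. Every solution of \eqref{sys} on $[t-1,t]$, with any input, satisfies
\[
|\ip{k_g-\gamma}{w[t]}|\leq C\big(\|g\,\partial_x^mc[t]-\gamma\|_*+\|g\|_*+\|F_m^*g\|_2\big)\M_t(w),
\]
where $C$ depends only on $I,M,m$ and $f$.
\end{lemma}

\begin{proof}
Assume $\M_t(w)=1$ and put $G:=cw+Fw$. We apply Lemma~\ref{smooth} of the Appendix finitely many times, each time raising the initial time slightly. The bounds are uniform in time up to and including $t$, and ``loc'' refers to $(0,1)$. We also use, for $1\leq j\leq m$,
\begin{align}\label{Leib}
\partial_x^j(Fv)=\int_0^x\partial_x^jf(x,y)v(y)\dd y+\sum_{i=0}^{j-1}\frac{\mathrm d^i}{\mathrm dx^i}\Big[(\partial_x^{j-1-i}f)(x,x)\,v(x)\Big].
\end{align}

After even reflection at $x=0$, Lemma~\ref{smooth} bounds $w$ in $H^1(0,b)$ for each $b<1$. If $w$ is bounded in $H^j_{\rm loc}$ with $j\leq m$, then so is $G$, and hence $w$ is bounded in $H^{j+1}_{\rm loc}$. Thus $w$ is bounded in $H^{m+1}_{\rm loc}$, and $w_t=w_{xx}+G$ is bounded in $H^{m-1}_{\rm loc}$. Taking $v=F^*\psi$, $\psi\in C_c^\infty(0,1)$, in the weak formulation gives
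\[
(Fw)_t=f(x,x)w_x-\int_0^xf_y(x,y)w_y(y,t)\dd y+FG .
\]
So $G_t=c_tw+cw_t+(Fw)_t$ is bounded in $H^{m-1}_{\rm loc}$. Since $(\partial_t-\partial_x^2)w_t=G_t$, Lemma~\ref{smooth} bounds $w_t$ in $H^{m+1/2}_{\rm loc}$.

Differentiating \eqref{pde} $m$ times and using \eqref{Leib}, we obtain
\[
-\partial_x^{m+2}w=(\partial_x^mc)\,w+F_mw+\mathcal R .
\]
Here $\mathcal R$ consists of $-\partial_x^mw_t$ and of products of derivatives of $c$ or $f$ of order at most $m-1$ with derivatives of $w$ of order at most $m$. So $\mathcal R$ is bounded in $H^{1/2}_{\rm loc}$. Pairing with $g$ at time $t$ gives
\[
\ip{k_g-\gamma}w=\ip{g\,\partial_x^mc-\gamma}w+\ip{F_m^*g}w+\ip g{\mathcal R},
\]
and the estimate follows.
\end{proof}

We now define the random element used for prevalence. Fix $\Psi\in C_c^\infty(0,1)$ such that $\psi:=\Psi^{(m)}$ has $\int\psi^2=1$. Let $(b_j)_{j\geq1}$ be dense in the unit ball of $C^m(\Theta)$, let $\alpha_j>0$ be summable, and let $\varepsilon_{lij}$ be independent uniform random signs. Set
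\begin{align}\label{field}
h(x,\theta):=\sum_{l\geq1}\sum_{j\geq1}\alpha_j\,2^{-l(m+1/8)}\,b_j(\theta)\sum_{i=0}^{2^l-1}\varepsilon_{lij}\Psi(2^lx-i).
\end{align}
The terms of the inner sum have disjoint supports. So the series converges in $C^m([0,1]\times\Theta)$ uniformly in the signs, and the law of $h$ has compact support. Its size is at most $C\sum\alpha_j$, which can be arbitrarily small.

\begin{proposition}\label{emul}
Let $a_0\in C^m([0,1]\times\Theta)$. Almost surely, $a:=a_0+h$ has the following property. For every $\gamma\in C(\Theta;L^2(\omega))$ and $\eta>0$ there is $k\in C_c^\infty(\omega)$ such that
\begin{align}\label{em}
|\ip{k-\gamma(\sigma_t\theta)}{w[t]}|\leq\eta\M_t(w)
\end{align}
for all $\theta\in\Theta$, $t\geq1$, and all solutions of \eqref{sys} on $[t-1,t]$ with coefficient $c_\theta$ and any input.
\end{proposition}

\begin{proof}
For fixed $a$, the gains $\gamma$ for which \eqref{em} is solvable for every $\eta$ form a closed subspace of $C(\Theta;L^2(\omega))$. Countably many functions $\chi(x)b_j(\theta)$, with $\chi\in C_c^\infty(\omega)$, have dense span. It therefore suffices to treat one gain $\gamma=\chi b_j$ almost surely. Constants below are deterministic and may depend on $\chi$ and $j$.

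Write $N:=2^l$, $\psi_i(x):=\psi(Nx-i)$, and
\[
g_l:=\alpha_j^{-1}N^{1/8}\chi\sum_i\varepsilon_{lij}\psi_i .
\]
The coefficients $c_\theta$ are bounded in $X^m$. By Lemma~\ref{read}, we may take $k=k_{g_l}$ with $l$ large, provided that almost surely
\begin{align}\label{goal}
\sup_{\theta\in\Theta}\|g_l\,\partial_x^ma(\cdot,\theta)-\gamma(\theta)\|_*+\|g_l\|_*+\|F_m^*g_l\|_2\longrightarrow0 .
\end{align}
Let $a_l$ be $a$ with the $(l,j)$ term of \eqref{field} removed. It is bounded in $C^m$ and independent of $(\varepsilon_{lij})_i$. Since the $\psi_i$ have disjoint supports,
\[
g_l\,\partial_x^ma-\gamma=\Big(\sum_i\psi_i^2-1\Big)\chi b_j+g_l\,\partial_x^ma_l .
\]
The function $(\sum_i\psi_i^2-1)\chi$ tends to $0$ weakly in $L^2(0,1)$, and hence in the norm $\|\cdot\|_*$.

For the other terms we use Hoeffding's inequality in Hilbert space \cite[Theorem~3.5]{Pin94}: for deterministic vectors $X_i$,
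\[
\mathbb P\Big(\Big\|\sum_i\varepsilon_iX_i\Big\|\geq r\Big)\leq2\exp\Big(-\frac{r^2}{2\sum_i\|X_i\|^2}\Big).
\]
Fix $\theta$, condition on $a_l$, and take $X_i:=\alpha_j^{-1}N^{1/8}\chi\psi_i\,\partial_x^ma_l(\cdot,\theta)$. As $H^{1/4}(\R)\subset L^4(\R)$,
\begin{align}\label{var}
\sum_i\|X_i\|_*^2\leq C\sum_i\|X_i\|_{4/3}^2\leq CN\cdot N^{1/4-3/2}=CN^{-1/4}.
\end{align}
Therefore
\begin{align}\label{tail}
\mathbb P\big(\|g_l\,\partial_x^ma_l(\cdot,\theta)\|_*\geq N^{-1/16}\big)\leq2\exp(-N^{1/8}/C).
\end{align}
The same bound holds for $\|g_l\|_*$. It also holds for $\|F_m^*g_l\|_2$, because $F_m^*$ is bounded from $L^{4/3}$ to $L^2$.

It remains to obtain uniformity in $\theta$. Fix a Riemannian metric on $\Theta$, let $\operatorname{dist}(\theta,\theta')\leq N^{-2}$, and put $u:=\partial_x^{m-1}(a_l(\cdot,\theta)-a_l(\cdot,\theta'))$. Then $\|u\|_\infty\leq CN^{-2}$ and $\|u'\|_\infty\leq C$. Hence
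\[
\|g_lu'\|_2\leq CN^{1/8},\qquad\|g_lu'\|_{H^{-1}}\leq\|g_lu\|_2+\|g_l'u\|_2\leq CN^{-7/8}.
\]
Interpolation gives $\|g_lu'\|_*\leq CN^{-1/8}$. The manifold $\Theta$ has an $N^{-2}$-net with at most $CN^{2\dim\Theta}$ points. Applying \eqref{tail} on this net and then the Borel--Cantelli lemma, we obtain \eqref{goal}.
\end{proof}

\section{Stability of the Original System}\label{S5}

We first record an openness property.
\begin{enumerate}
\item[(O)] If a kernel $k$ stabilizes $c$ at rate $\lambda+1$, then it stabilizes at rate $\lambda$ every $c'$ with $\sup|c'-c|$ small enough.
\end{enumerate}
This is Lemma~\ref{pert} with $\gamma=k$, $e=0$ and $G=(c'-c)w$, together with \eqref{energy} on $[t_0,t_0+1]$. It holds uniformly over bounded families of coefficients that share $k$ and $K$.

\begin{proof}[Proof of Theorem~\ref{main}]
(i) Let $\mathcal O_\lambda$ be the set of $a$ for which the conclusion holds at rate $\lambda$. By (O), $\mathcal O_{\lambda+1}$ lies in the interior of $\mathcal O_\lambda$. So $\mathcal O:=\bigcap_{n\geq1}\mathcal O_n$ is a $G_\delta$ set. It suffices to show that $\mathcal O$ contains every $a$ with the property in Proposition~\ref{emul}.

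The set $\mathcal K:=\{c_\theta:\theta\in\Theta\}$ is compact in some $\mathcal C_M$, and $(c_\theta)^t=c_{\sigma_t\theta}$. Take $\Gamma$ from Proposition~\ref{target} for the rate $\lambda+1$, take $\eta$ from Lemma~\ref{pert}, and take $\widetilde\Gamma$ from Lemma~\ref{local} with tolerance $\eta/2$. Apply Proposition~\ref{emul}, with tolerance $\eta/2$, to the continuous gain $\theta\mapsto\widetilde\Gamma(c_{\sigma_{-1}\theta})$. For the resulting kernel $k$, every closed-loop solution satisfies
\[
|\ip{k-\Gamma((c_\theta)^t)}{w[t]}|\leq\eta\M_t(w),\quad\forall t\geq t_0+1 .
\]
By \eqref{energy}, $\M_{t_0+1}(w)\leq C\|w_0\|_2$, with $C$ depending on $k$. Lemma~\ref{pert} now gives \eqref{rate}, uniformly in $\theta$.

(ii) By (O), it suffices to prove density for each rate $\lambda$. Functions with bounded derivatives of all orders are dense in $X^m$, so let $c$ be such a function. The closure $\mathcal K$ of $\{c^t:t\geq0\}$ is compact in some $\mathcal C_M$. Take $\Gamma$ and $\eta$ as in (i), and take $\widetilde\Gamma,\delta$ from Lemma~\ref{local} with tolerance $\eta/4$.

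The function $t\mapsto\widetilde\Gamma(c^{t-1})$, $t\geq1$, is uniformly continuous and has relatively compact range in $L^2(\omega)$. By finite-dimensional projection and mollification in time, it is uniformly within $\eta/4$ of a finite sum
\[
\hat\gamma(x,t)=\sum_j\beta_j(t)\chi_j(x),
\]
where $\chi_j\in C_c^\infty(\omega)$ and the $\beta_j$ have bounded derivatives of all orders on $\R_{\geq0}$. Choose $\chi\in C_c^\infty(\omega)$ equal to $1$ on the supports of the $\chi_j$. For positive integer multiples $N$ of $\pi$, put
\[
c_N:=c+N^{-m-1/8}\,\hat\gamma\cos(Nx-m\pi/2),\qquad g_N:=2N^{1/8}\chi\cos Nx .
\]
Then $c_N\to c$ in $X^m$ and, uniformly in $(x,t)$,
\[
g_N\,\partial_x^mc_N-\hat\gamma=g_N\,\partial_x^mc+\hat\gamma\cos2Nx+O(N^{-1}).
\]
For $u\in C_c^1(0,1)$, interpolation between $L^2$ and $H^{-1}$ gives $\|u\cos Nx\|_*\leq CN^{-1/4}\|u\|_{C^1}$. Hence
\[
\sup_t\|g_N\,\partial_x^mc_N[t]-\hat\gamma[t]\|_*+\|g_N\|_*\leq CN^{-1/8}.
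\]
The operator $v\mapsto F_m^*(\chi v)$ is Hilbert--Schmidt, so $\sum_NN^{-1/4}\|F_m^*g_N\|_2^2<\infty$. Thus $\|F_m^*g_N\|_2\to0$ along a subsequence.

Take $N$ large in this subsequence, so that in particular $\sup|c_N-c|\leq\min\{\delta,\eta/4\}$. Let $w$ be a solution for the coefficient $c_N$ and the kernel $k_{g_N}$. It solves the target system for $c$ with
\[
G=(c_N-c)w,\qquad e=\ip{k_{g_N}-\hat\gamma[t]}w+\ip{\hat\gamma[t]-\widetilde\Gamma(c^{t-1})}w+\ip{\widetilde\Gamma(c^{t-1})-\Gamma(c^t)}w .
\]
For $t\geq t_0+1$, each of these four terms has size at most $\eta\M_t(w)/4$, by Lemmas~\ref{read} and~\ref{local}. Lemma~\ref{pert} and \eqref{energy} show that $k_{g_N}$ stabilizes $c_N$ at rate $\lambda$.

(iii) Let $S(t)$ be the Neumann heat semigroup and $\mathcal E(t,x,y)$ its kernel. For $w_0\in L^p$, the solution is defined by the Volterra equation
\[
w[t]=S(t-t_0)w_0+\int_{t_0}^tS(t-s)(cw+Fw)[s]\dd s+v[t],\qquad v(x,t):=\int_{t_0}^t\mathcal E(t-s,x,1)U(s)\dd s,
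\]
where $|U(s)|\leq\|k\|_\infty\|w[s]\|_1$. It agrees with the weak solution for $L^2$ data. For $0<t\leq1$ and uniformly in $p$,
\[
0\leq\mathcal E\leq Ct^{-1/2},\quad\|S(t)u\|_p\leq\|u\|_p,\quad\|\partial_xS(t)u\|_p\leq\|u'\|_p,\quad\|\partial_xS(t)u\|_p\leq Ct^{-1/2}\|u\|_p .
\]
Also, $v_x$ solves the heat equation with zero initial value and Dirichlet data $0$ and $U$, so $|v_x|\leq\sup_{[t_0,t]}|U|$. For $0<t-t_0\leq1$, Gronwall's inequality with an integrable singularity gives $\|w[t]\|_p\leq C\|w_0\|_p$. Substituting this back yields
\[
\|w[t]\|_{1,p}\leq C\|w_0\|_{1,p},\qquad\|w[t]\|_\infty\leq\frac{C\|w_0\|_1}{\sqrt{t-t_0}},\qquad\|w[t]\|_{1,\infty}\leq\frac{C\|w_0\|_\infty}{\sqrt{t-t_0}} .
\]
For $t\geq t_0+1$, these bounds and \eqref{rate} give
\[
\|w[t]\|_{1,\infty}\leq C\|w[t-\tfrac12]\|_2\leq Ce^{-\lambda(t-t_0)}\|w[t_0+\tfrac12]\|_2\leq Ce^{-\lambda(t-t_0)}\|w_0\|_1 .
\]
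Both estimates follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{multi}]
The Carleman estimate of Fursikov and Imanuvilov \cite{FI96} gives, for $z$ vanishing on $\partial\Omega$,
\[
\|z[0]\|_{L^2(\Omega)}^2\leq C\int_0^1\big(\|z_t+\Delta z+cz\|_{L^2(\Omega)}^2+\|z\|_{L^2(\omega_0)}^2\big)\dd t,
\]
with $C$ depending only on $\Omega$, $\omega_0$ and $\sup|c|$. Repeat the proof of Proposition~\ref{target} with Dirichlet conditions and with $\int_{\omega_0}z\zeta\dd x$ in place of $z(1,t)\zeta(1,t)$. Let $P_cw_0:=z[0]$, where $z$ solves \eqref{LM} for the coefficient $c+\lambda+1$. That proof shows that $P_c$ is symmetric, uniformly bounded from $L^2$ to $H_0^1$, and strongly continuous in $c$. It also shows that the distributed feedback $-\mathbf 1_{\omega_0}P_{c^t}w$ stabilizes $c$ at rate $\lambda+1$. Lemma~\ref{pert} holds for this target system, with $e=0$.

Let $(e_n)$ be the orthonormal Dirichlet eigenfunctions and $u_n:=\mathbf 1_{\omega_0}e_n$. Then \eqref{sysd} is the target system with source
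\[
G=\sum_{n\leq n_0}\ip{k_n+P_{c^t}e_n}w\,u_n+\mathbf 1_{\omega_0}\sum_{n>n_0}\ip{P_{c^t}w}{e_n}e_n .
\]
By the $H_0^1$ bound, the last term has norm at most $\eta\|w\|_2/2$ for large $n_0$. It remains to imitate the finitely many continuous gains $c\mapsto-P_ce_n$, each with tolerance $\eta/(2n_0)$.

Lemmas~\ref{local} and~\ref{read} hold with the same proofs, where $F=0$, $\partial_x^m$ means $\partial_{x_1}^m$, $k_g:=(-1)^{m+1}\Delta\partial_{x_1}^mg$, and $\|\cdot\|_*$ is the norm of $H^{-1/4}(\R^d)$. In \eqref{field}, take $\Psi\in C_c^\infty((0,1)^d)$ and sum over $i\in\mathbb Z^d$. We have $L^r\subset H^{-1/4}(\R^d)$ for $1/r=1/2+1/(4d)$. So the sum in \eqref{var} is at most $CN^d\cdot N^{1/4-2d/r}=CN^{-1/4}$, and Proposition~\ref{emul} holds as before. This proves (i).

For (ii), let $\hat\gamma_n$ be the smooth approximation of the $n$-th localized gain, and put
\[
c_N:=c+N^{-1/8}\sum_{n\leq n_0}(nN)^{-m}\hat\gamma_n\cos(nNx_1-m\pi/2),\qquad g_{N,n}:=2N^{1/8}\chi\cos(nNx_1).
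\]
The cross terms in $g_{N,n}\partial_{x_1}^mc_N$ oscillate at frequencies at least $N$, so they tend to $0$ in $\|\cdot\|_*$. The rest of the proof of Theorem~\ref{main}(ii) is unchanged.
\end{proof}

\section{Coefficients without Time-independent Kernels}\label{S6}

In this section $f\equiv0$. \emph{All constants are independent of the measure $\nu$.}

Let $T_n$ be the Chebyshev polynomials. Let $\G$ be the space of complex functions $v=\sum_{n\geq0}v_nT_n(2x-1)$ on $[0,1]$ with
\[
\|v\|_\G:=\sum_{n\geq0}|v_n|e^{n^{1/3}}<\infty,\qquad\text{and put}\quad q_n(x):=e^{-n^{1/3}}T_n(2x-1).
\]
Since $2T_jT_n=T_{j+n}+T_{|j-n|}$, $\G$ is a Banach algebra. Its norm is invariant under $x\mapsto1-x$. The plants we use are given by the real polynomials in
\[
\mathcal Q_J:=\Big\{\frac1J\sum_{j=1}^Js_jq_{n_j}:\ s_j\in[-1,1],\ n_j\geq0\Big\},
\]
which lie in the unit ball of $\G$. Let $\I v:=\int_0^xv$. Let $\varphi_{\mu,q}$ solve $\varphi''+q\varphi=\mu\varphi$, $\varphi(0)=1$, $\varphi'(0)=0$. For $R\geq1$, we write $A\lesssim B$ if $A\leq e^{C\sqrt R}B$ with an absolute constant $C$.

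\begin{lemma}\label{alg}
Let $|\rho|\leq R$, $\re\rho\geq0$, $\|q\|_\G\leq1$ and $v\in\G$. Then
\[
\|e^{-\rho x}\|_\G\lesssim1,\qquad\|e^{-\rho x}\varphi_{\rho^2,q}\|_\G\lesssim1,\qquad\|e^{-\rho x}\I(e^{\rho x}v)\|_\G\lesssim\|v\|_\G .
\]
If also $|\im\rho|\leq\re\rho$, then $\|(1+e^{-2\rho x})^{-1}\|_\G\lesssim1$.
\end{lemma}

\begin{proof}
The first and the last functions are holomorphic and bounded by an absolute constant within distance $1/(CR)$ of $[0,1]$. For the last one, note that $|1+e^{-\zeta}|$ is bounded below within a small fixed distance of the sector $|\im\zeta|\leq\re\zeta$. By Bernstein's estimate, their Chebyshev coefficients are $O(e^{-n/(CR)})$. Since $\sum_ne^{n^{1/3}-n/(CR)}\lesssim1$, these two bounds follow.

Call either of the other two functions $u$. They satisfy, respectively,
\[
u=1+\rho x-\I\big(2\rho u+\I(qu)\big)\qquad\text{and}\qquad u=\I v-\I(\rho u).
\]
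In the second case $\|u\|_\infty\leq\|v\|_\infty$. In the first case $\|u\|_\infty\leq C$, by Gronwall's inequality applied to $\varphi=\cosh\rho x-\int_0^x\rho^{-1}\sinh(\rho(x-y))\,(q\varphi)(y)\dd y$.

Both equations have the form $u=u^0-\I Au$, where $A$ has norm at most $CR$ on $\G$. We have $(\I v)_j=(v_{j-1}-v_{j+1})/(4j)$ for $j\geq2$. So the part of $\I v$ with indices $j>n$ has norm at most $C\|v\|_\G/n$, and $\I$ is compact on $\G$. The Fredholm alternative and uniqueness for Volterra equations give $u\in\G$. Using $|u_j|\leq2\|u\|_\infty$ for $j\leq n$, we get
\[
\|u\|_\G\leq2(n+1)e^{n^{1/3}}\|u\|_\infty+\|u^0\|_\G+\frac{CR}n\|u\|_\G .
\]
Take $n=\lceil2CR\rceil$.
\end{proof}

Given $\nu$, let $\ell(\varphi):=\varphi'(1)-\int\varphi\dd\nu$ and $\D(\mu,q):=\ell(\varphi_{\mu,q})$. The function $\D$ is holomorphic in $(\mu,q)$. If $\D(\mu,q)=0$, then $\mu+\Lambda$ is an eigenvalue of the closed loop with coefficient $\Lambda+q$. For $r\geq0$, define
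\[
\Phi(r):=\log\Big(|\ell(1)|+\sup_{\|v\|_\G\leq1}|\ell(\I^2(e^{rx}v))|\Big).
\]

\begin{lemma}\label{Phi}
Let $R\geq1$. The function $\Phi$ is finite, and the following statements hold true:
\begin{enumerate}[(i)]
\item $-C\sqrt R\leq\Phi(r')-\Phi(r)\leq r'-r+C\sqrt R$ for $0\leq r\leq r'\leq R$;
\item $\log|\D(\rho^2,q)|\leq\Phi(\re\rho)+C\sqrt R$ for $|\rho|\leq R$, $\re\rho\geq0$ and $\|q\|_\G\leq1$;
\item for any $\rho_1,\dots,\rho_J$ with $|\rho_i|\leq R$ and $|\im\rho_i|\leq\re\rho_i$, there is one $q\in\mathcal Q_J$ such that $\log|\D(\rho_i^2,q)|\geq\Phi(\re\rho_i)-C_J\sqrt R$ for all $i$;
\item $\Phi(r)/r\to1$ as $r\to+\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assertion (i) follows from $\|e^{-sx}\|_\G\lesssim1$ and $\|e^{sx}\|_\G\lesssim e^s$, where $s=r'-r$. For (ii), write $\varphi=1+\I^2\varphi''$ with
\[
\varphi''=e^{x\re\rho}\cdot e^{\mathrm ix\im\rho}(\rho^2-q)e^{-\rho x}\varphi,
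\]
and use Lemma~\ref{alg}. Since $\D(r^2,0)=r\sinh r-\int\cosh rx\dd\nu\sim re^r/2$, (i) and (ii) imply (iv) and the finiteness of $\Phi$.

To prove (iii), first fix one admissible $\rho$. Let $\D'_\rho$ be the derivative of $\D(\rho^2,\cdot)$ at $0$. Then $\D'_\rho q=\ell(\dot\varphi)$, where $\dot\varphi''-\rho^2\dot\varphi=-q\cosh\rho x$ and $\dot\varphi(0)=\dot\varphi'(0)=0$. Given $v\in\G$, we obtain $\dot\varphi=\I^2(e^{\rho x}v)$ by choosing
\[
q=-\frac{2\big(v-\rho^2e^{-\rho x}\I^2(e^{\rho x}v)\big)}{1+e^{-2\rho x}} .
\]
By Lemma~\ref{alg}, $\|q\|_\G\lesssim\|v\|_\G$. Expanding $q$ in the $q_n$ gives $|\ell(\I^2(e^{\rho x}v))|\lesssim\|v\|_\G\sup_n|\D'_\rho q_n|$. Also $\ell(1)=\D(\rho^2,0)-\rho^2\ell(\I^2\cosh\rho x)$. Hence
\[
e^{\Phi(\re\rho)}\lesssim|\D(\rho^2,0)|+\sup_n|\D'_\rho q_n| .
\]

Put $\Phi_i:=\Phi(\re\rho_i)$, and choose $n_i$ with $\max\{|\D(\rho_i^2,0)|,|\D'_{\rho_i}q_{n_i}|\}\geq e^{\Phi_i-C\sqrt R}$. Let $q:=\delta J^{-1}\sum_js_jq_{n_j}$, with $s\in[-1,1]^J$ and $0<\delta\leq1/2$. By (ii) and Cauchy's estimate,
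\[
|\D(\rho_i^2,q)-A_i(s)|\leq\delta^2e^{\Phi_i+C\sqrt R},
\]
where $A_i$ is affine in $s$. The largest modulus $m_i$ of its $J+1$ coefficients is at least $\delta J^{-1}e^{\Phi_i-C\sqrt R}$.

The set where $|A_i|<m_i/(4J^2)$ fills at most a fraction $1/(2J)$ of the cube. Indeed, if some $s_j$ has a coefficient of modulus at least $m_i/(2J)$, this follows by integrating in $s_j$. Otherwise $|A_i|\geq m_i/2$ on the cube. So some $s$ lies outside all $J$ of these sets. Taking $\delta=e^{-C_J'\sqrt R}$ with $C_J'$ large gives (iii).
\end{proof}

\begin{proposition}\label{frozen}
There are absolute constants $J$ and $\Lambda>0$ such that, for every $\nu$, $\D(\mu,q)=0$ for some $q\in\mathcal Q_J$ and some $\mu$ with $\re\mu>-\Lambda$.
\end{proposition}

\begin{proof}
\emph{Choice of $J$.} Let $\Pi:=\{1/2<\re\zeta<8,\ |\im\zeta|<1/2\}$. There are a finite set $Y\subset\Pi$ and $\delta>0$ with the following property. If $u$ is harmonic in $\Pi$ and
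\begin{align}\label{harm}
u\leq1,\qquad u(1)\geq-1,\qquad|u(\zeta)-u(\re\zeta)|\leq\delta\ \text{ for }\zeta\in Y,
\end{align}
then on $[1,4]$ the function $u$ differs from its chord by at most $1/48$. Otherwise, take counterexamples as $Y$ increases to a dense set and $\delta\to0$. By Harnack's inequality, a subsequence converges locally uniformly. The limit is a harmonic function of $\re\zeta$ alone, hence affine, which is a contradiction. We set $J:=2|Y|+3$.

Let $\Lambda\geq1$, and suppose that $\D(\mu,q)\neq0$ whenever $q\in\mathcal Q_J$ and $\re\mu>-\Lambda$. We show that $\Lambda$ is bounded by an absolute constant.

\emph{The function $\Phi$ is almost affine on each dyadic scale.} For $R\geq1$, let $A_R$ be the affine function equal to $\Phi$ at $R$ and $4R$, and let $\kappa(R):=\sup_{[R,4R]}|\Phi-A_R|$. Lemma~\ref{Phi}(i) gives $\kappa(R)\leq CR$. Let $R\geq2$. Comparing $A_R$ with $A_{R/2}$ on $[R,2R]$ and with $A_{2R}$ on $[2R,4R]$, and extrapolating, we get
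\[
\sup_{[R/2,8R]}|\Phi-A_R|\leq\tilde\kappa:=6\big(\kappa(R/2)+\kappa(R)+\kappa(2R)\big).
\]
Fix $r\in[1,4]$. Choose $q$ by Lemma~\ref{Phi}(iii) for the points $R\zeta$, $\zeta\in Y':=Y\cup\re Y\cup\{1,r,4\}$. Let $E:=C\sqrt R$ bound the errors in Lemma~\ref{Phi}(ii) and (iii) for the radius $9R$. Since $\re\zeta^2>0$ on $\Pi$, the function
\[
u(\zeta):=\frac{\log|\D(R^2\zeta^2,q)|-A_R(R\re\zeta)}{\tilde\kappa+E}
\]
is harmonic there. It satisfies $u\leq1$ and
\[
\big|(\tilde\kappa+E)u(\zeta)-(\Phi-A_R)(R\re\zeta)\big|\leq E,\quad\forall\zeta\in Y'.
\]
If $2E\leq\delta(\tilde\kappa+E)$, then \eqref{harm} holds, and so $|(\Phi-A_R)(Rr)|\leq(\tilde\kappa+E)/48+2E$. Otherwise $|(\Phi-A_R)(Rr)|\leq\tilde\kappa\leq2E/\delta$. Since $r$ is arbitrary,
\[
\kappa(R)\leq\tfrac18\big(\kappa(R/2)+\kappa(R)+\kappa(2R)\big)+C\sqrt R,\quad\forall R\geq2 .
\]
Put $y_j:=\kappa(2^j)-C'2^{j/2}$. For a large absolute constant $C'$, we have $y_0\leq0$ and $y_j\leq(y_{j-1}+y_j+y_{j+1})/8$ for $j\geq1$. The finite number $y^*:=\sup_j2^{-j}\max\{y_j,0\}$ then satisfies $y^*\leq7y^*/16$. So $y^*=0$, that is, $\kappa(2^j)\leq C'2^{j/2}$.

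\emph{The slope of $\Phi$ is close to $1$.} The slopes $s_j:=2^{-j}(\Phi(2^{j+1})-\Phi(2^j))$ satisfy $|s_{j+1}-s_j|\leq2^{1-j}\kappa(2^j)\leq C2^{-j/2}$. They tend to $1$ by Lemma~\ref{Phi}(iv). Hence $|s_j-1|\leq C2^{-j/2}$. Summing and using Lemma~\ref{Phi}(i) on $[0,1]$, we obtain
\[
\Phi(r)\geq\Phi(0)+r-C\sqrt r,\qquad r=2^j,
\]
where $C$ depends neither on $\nu$ nor on $\Lambda$.

\emph{The bound on $\Lambda$.} By Lemma~\ref{Phi}(ii), $\log|\D(0,q)|\leq\Phi(0)+C$ on $\mathcal Q_J$. So Lemma~\ref{Phi}(iii) gives, for a sufficiently large absolute constant $r=2^j$, some $q\in\mathcal Q_J$ with
\[
\log|\D(r^2,q)|\geq\max\{\Phi(0),\ \log|\D(0,q)|+1\}.
\]
Assume $\Lambda>r^2$. By Lemma~\ref{Phi}(i) and (ii), there is an absolute constant $C_1$ such that
\[
v(\mu):=\Phi(0)+C_1\sqrt\Lambda-\log|\D(\mu,q)|
\]
is nonnegative and harmonic for $|\mu|<\Lambda$. Harnack's inequality yields
\[
1\leq v(0)-v(r^2)\leq\frac{2r^2}{\Lambda-r^2}\,v(r^2)\leq\frac{2C_1r^2\sqrt\Lambda}{\Lambda-r^2},
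\]
which bounds $\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{neg}]
(i) Choose disjoint arcs of $\mathbb T:=\R/2\pi\mathbb Z$ of lengths $(n+1)^{-2}$, $n\geq0$. Let $\beta_n$ be a rescaled copy of one smooth compactly supported function with range $[-1,1]$, supported in the $n$-th arc. With $J,\Lambda$ from Proposition~\ref{frozen}, set
\[
a(x,\theta):=\Lambda+\frac1J\sum_{j=1}^J\sum_{n\geq0}\beta_n(\theta_j)q_n(x).
\]
Derivatives of $\beta_n$ and of $T_n$ on $[-1,1]$ of any fixed order grow polynomially in $n$, so $a$ is $C^\infty$. Its profiles $a(\cdot,\theta)$ fill $\Lambda+\mathcal Q_J$. Proposition~\ref{frozen} gives (i).

(ii) Let $\xi\in\R^J$ have rationally independent entries. On $\mathbb T^J\times\mathbb T$ consider
\[
\dot\theta=\xi\sin^2\vartheta,\qquad\dot\vartheta=-\sin^3\vartheta,\qquad\theta(0)=0,\quad\vartheta(0)=1,
\]
and put $c(x,t):=a(x,\theta(t))$. Then $\vartheta(t)\to0$ and $\int_0^\infty\sin^2\vartheta\dd t=\int_0^1\mathrm d\vartheta/\sin\vartheta=+\infty$. So $\theta(t)$ runs along a dense half-line with speed tending to $0$. Every profile $a(\cdot,\theta^*)$ is therefore a locally uniform limit of shifts $c^{t_n}$ with $t_n\to+\infty$.

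Suppose that a law \eqref{meas} achieves \eqref{rate} with $\lambda=0$. By \eqref{energy}, solutions on bounded time intervals depend continuously on the coefficient. So the same bound holds for every autonomous plant $a(\cdot,\theta^*)$, which contradicts (i).

(iii) The coefficient in (ii) is defined for all $t\in\R$. Replace it by $\pi^{-1/2}\int_\R e^{-(t-s)^2}c(x,s)\dd s$. The shifts of this function along the same sequences $t_n$ have the same limits. It is holomorphic in $t$ and bounded for $|\im t|\leq1$, so Cauchy's estimate gives the stated bound.
\end{proof}

\section{Conclusion}\label{S7}

For generic coefficients of any finite smoothness $m\geq1$, time-independent feedback kernels achieve every decay rate without a separability or Gevrey-like condition. When the time dependence comes from a smooth flow on a compact manifold, this holds for almost every coefficient. It does not hold for every coefficient: stability uniform in the initial time can be impossible even when the coefficient is analytic in time.

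Two questions remain open. Our exceptional coefficients vary more and more slowly, and we do not know whether a periodic coefficient can be exceptional. It would also be useful to know how large a stabilizing time-independent kernel must be, as a function of the decay rate and of the regularity of the coefficient.

\appendix
\section{Appendix}

\subsection*{A.1. An observability inequality}

\begin{lemma}\label{obs}
If $|c|\leq M$, there is $C$, depending only on $M$ and $f$, such that
\[
\|z[0]\|_2^2\leq C\int_0^1\big(\|L_cz\|_2^2+z(1,t)^2\big)\dd t,\quad\forall z\in Z .
\]
\end{lemma}

\begin{proof}
We use a Carleman estimate in the manner of \cite{FI96}. By density, assume that $z$ is smooth. Let $\tau(t):=\tau_0(t(1-t))^{-2}$, with $\tau_0\geq1$ so large that $|\tau'|\leq\tau^2/2$ and $|\tau''|\leq\tau^2$. Put $\phi:=\tau(x^2-2)/2$, $v:=e^\phi z$ and $Q:=\tau^2x^2-\phi_t$. Then
\[
e^\phi(z_t+z_{xx})=v_1+v_2,\qquad v_1:=v_{xx}+Qv,\quad v_2:=v_t-2\tau xv_x-\tau v .
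\]
We have $v_x(0,t)=0$ and $v_x(1,t)=\tau v(1,t)$. Integration by parts over $(0,1)^2$ gives
\[
\iint v_1v_2\geq\iint\Big(2\tau v_x^2+\big(\tau xQ_x-\tfrac12Q_t\big)v^2\Big)-C\int_0^1\tau^3v(1,t)^2\dd t,
\]
and
\[
\tau xQ_x-\tfrac12Q_t=2\tau^3x^2-2\tau\tau'x^2+\tfrac14\tau''(x^2-2)\geq\tau^3x^2-\tfrac12\tau^2 .
\]
Expanding $\int_0^1(v_x+\tau xv)^2\dd x\geq0$ gives $\int_0^1(v_x^2+\tau^2x^2v^2)\dd x\geq\tau\|v\|_2^2-\tau v(1,t)^2$. Also $\tau^3v(1,t)^2=\tau^3e^{-\tau}z(1,t)^2\leq Cz(1,t)^2$. Since $(v_1+v_2)^2\geq2v_1v_2$, we obtain
\[
\iint\tau^2e^{2\phi}z^2\leq\iint e^{2\phi}(z_t+z_{xx})^2+C\int_0^1z(1,t)^2\dd t .
\]
Now $(F^*z)(y)=\int_y^1f(x,y)z(x)\dd x$, and $\phi$ increases in $x$. Hence $\|e^\phi F^*z\|_2\leq\sup|f|\,\|e^\phi z\|_2$. For large $\tau_0$, the terms $cz$ and $F^*z$ can therefore be absorbed. This bounds $\int_{1/3}^{2/3}\|z[t]\|_2^2\dd t$ by the required right-hand side. The energy estimate $\|z[0]\|_2^2\leq C(\|z[t]\|_2^2+\int_0^1\|L_cz\|_2^2\dd s)$ completes the proof.
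\end{proof}

\subsection*{A.2. Interior smoothing}

\begin{lemma}\label{smooth}
Let $O'\Subset O\subset\R^d$ be bounded open sets, $t_1<t_1'<t_2$, and $j\geq0$ an integer. If $v\in L^\infty(t_1,t_2;L^2(O))$ and $G:=v_t-\Delta v\in L^\infty(t_1,t_2;H^j(O))$, then $v\in C([t_1',t_2];H^{j+3/2}(O'))$, with norm at most a constant times the sum of these two norms.
\end{lemma}

\begin{proof}
Take $\chi\in C_c^\infty(O)$ equal to $1$ near $\overline{O'}$, and let $v_1[t]:=\int_{t_1}^te^{(t-s)\Delta}(\chi G[s])\dd s$ on $\R^d$. For bounded $t$, the norm of $e^{t\Delta}:H^j\to H^{j+3/2}$ is at most $Ct^{-3/4}$. So $v_1$ has the stated regularity. The difference $v-v_1$ solves the homogeneous heat equation near $\overline{O'}$, and the classical interior estimates apply to it.
\end{proof}

\end{document}
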